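\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Concat}{\operatorname{Concat}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal Design of Stealthy Attacks under General Gaussian Information:\\
A Covariance Duality Approach}
\author{Claude}
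\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time problem of Zhou and Hu, in which an attacker perturbs the state and the observations of a finite-horizon linear-quadratic-Gaussian loop and pays for the expected log-likelihood ratio of the innovations. Their solution requires a deterministic observation attack and a short horizon. We remove both restrictions and allow the attacker to hold private information. The value is finite when the weight $\lambda$ on performance degradation is below an explicit threshold $\lambda^*$, and is $-\infty$ above it. For $\lambda<\lambda^*$, the best attack that adapts both channels to the corrupted observations is an affine feedback. Our main result concerns an attacker with a private random seed and linear-Gaussian side information. For $\lambda<\lambda^*$, the infimum over all square-integrable causal attacks equals an explicit constant minus the value of a convex problem over subsolutions of a matrix Riccati equation. Affine Gaussian attacks approach this infimum, which need not be attained. Under explicit nondegeneracy conditions, adapting the observation attack and using a seed each give a strict improvement. The seed alone then gains order $\lambda$ as $\lambda\downarrow0$, whereas attacks adapted to the corrupted observations gain only $O(\lambda^2)$.
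\end{abstract}

\noindent\textbf{Key words:} stealthy attack; partially observable system; private information; Riccati inequality; convex duality.

\section{Introduction}

A feedback loop depends on the measurements it receives. An intruder who can alter them, or act on the plant directly, is held back mainly by the risk that a statistical monitor will notice. Assessing a design therefore requires knowing how much damage is compatible with a given amount of statistical evidence. The answer is a guarantee only if it covers every strategy open to the intruder, including those that use information the monitor lacks.

In discrete time, relative entropy is a standard measure of this evidence. It has been used for attacks on the control channel \cite{BPG,ZV} and on remote estimators \cite{Guo18,SYC}. Guo et al.\ \cite{Guo17} showed that reversing the sign of the innovation is the worst linear attack on a remote estimator that preserves the innovation law. Zhou, Shang and Chen \cite{ZSC} dropped the linearity assumption for remote estimation and built the attack from the attacker's own estimate of the prediction error. In continuous time, Patil et al.\ \cite{PMST} treat nonlinear plants. They charge the attacker for the whole injected drift and obtain a deterministic optimal feedback.

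The work closest to ours is that of Zhou and Hu \cite{ZH}. They let an attacker add drifts $\rho$ and $\tau$ to the state and observation equations of a partially observed linear-quadratic (LQ) system. They find the optimal deterministic pair under a sufficient bound on the horizon \cite[Theorem~13]{ZH}. For small horizons they also find the optimal pair with $\rho$ adaptive and $\tau$ deterministic \cite[Theorems~15 and~18]{ZH}. Adaptive $\tau$ is left open \cite[Remark~16]{ZH}. Their attacker knows nothing that could not be computed from the corrupted measurements.

Once the attacker has private information, the monitor sees only a conditional expectation of the injected drift, and the problem is no longer a standard LQ problem. Several ideas that we use for it come from other subjects. Drifts that are invisible in the observer's filtration are the inconspicuous strategies of insider trading \cite{Kyle,Back}. Posterior covariances serve as decision variables in the discrete-time Gaussian signaling theory of Sayin and Ba\c{s}ar \cite{SB}. Ekren, Nikitopoulos and Vy \cite{ENV} treat the posterior covariance in Kyle's model as an inventory, and their dual functional has the same form as two of the three terms of ours. Backhoff et al.\ \cite{BBEZ} take the filter as the state in causal transport from a finite-state source. In our problem the informed party also controls the hidden state, so it can create private information at a price. This leads to the Riccati inequality in our dual.

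We keep the model and the objective of \cite{ZH} and enlarge the class of attacks. Let $\lambda$ be the weight on performance degradation. We obtain three results.
\begin{enumerate}
\item The Riccati system of \cite{ZH} for deterministic attacks is solvable if and only if $\lambda<\lambda^*$, where $\lambda^*$ is given by the norm of a Volterra operator. In every attack class considered here, the value is finite below $\lambda^*$ and is $-\infty$ above it. For $\lambda<\lambda^*$ we solve the problem with both $\rho$ and $\tau$ adapted to the corrupted observations. These steps use classical LQ tools (Theorems~\ref{thm:threshold} and~\ref{thm:pub}).

\item For $\lambda<\lambda^*$ we determine the exact value for an attacker with a private seed and any Gaussian information structure in the sense of Definition~\ref{def:info}. This includes extra linear sensors and full knowledge of the state. The infimum is over all square-integrable causal attacks, with no linearity or Gaussianity assumption, and affine Gaussian attacks approach it. This is our main result (Theorem~\ref{thm:main}). We know of no earlier solution of this problem.

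\item Under nondegeneracy conditions that hold in the one-dimensional example of \cite{ZH}, and for $0<\lambda<\lambda^*$, adaptive $\tau$ strictly beats the optimum of \cite{ZH}, and a seed strictly improves on that again. We compute the first-order gain from the seed in every dimension. For scalar systems satisfying an explicit inequality, we give the value in closed form (Corollary~\ref{cor:seed} and Proposition~\ref{prop:scalar}).
\end{enumerate}

Section~\ref{sec:model} describes the system and the attacker's information. Section~\ref{sec:stealth} treats stealthiness and the threshold. Sections~\ref{sec:pub} and~\ref{sec:priv} solve the design problem without and with private information. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\medskip
\noindent\textbf{Notations.}
The horizon $[0,T]$ is fixed and time indices are often omitted. Filtrations are augmented, and $\F^X$ is the one generated by $X$. We write $|x|_Q^2=x^\top Qx$, $\Concat$ for vertical stacking, and $\|\cdot\|_*$ for the sum of the singular values. Symmetric matrices carry the semidefinite order, and $\succ0$ means positive definite. For $\Delta\ge0$ we set
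\[
\Tr(G^\top\Delta^{-1}G):=\lim_{\eta\downarrow0}\Tr\big(G^\top(\Delta+\eta I)^{-1}G\big)\in[0,\infty],
\]
which is convex in $\Delta$. The letter $c$ denotes a finite constant that may change from line to line.

\section{Attacked dynamics and the attacker's information}\label{sec:model}

This section recalls the closed loop of \cite{ZH} and defines the classes of attacks.

\subsection{Model setup}

Let $V$ and $W$ be independent Brownian motions, independent of $X_0\sim N(x_0,R_0)$. The agent believes that its state $X\in\R^d$ and observation $Y\in\R^m$ obey
\[
\ud X=(AX+Bu+a)\ud t+\sigma_V\ud V,\qquad \ud Y=(HX+h)\ud t+\sigma_W\ud W,
\]
and it minimizes $\E\int_0^T(|X-r|_Q^2+|u|_S^2)\ud t$. All coefficients are deterministic and continuous, with $Q\ge0$ and $S\succ0$. The matrices $\sigma_V,\sigma_W$ are constant and of full row rank. Put
\[
\Sigma_W=\sigma_W\sigma_W^\top,\quad \bar H=\Sigma_W^{-1/2}H,\quad K=BS^{-1}B^\top,\quad L=R\bar H^\top,\quad b=a-\tfrac12K\mb f,
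\]
where $R$ starts from $R_0$, $F_T=0$, $\mb f_T=0$, and
\begin{gather*}
\dot R=AR+RA^\top+\sigma_V\sigma_V^\top-LL^\top,\qquad
\dot F+A^\top F+FA+Q-FKF=0,\\
\dot{\mb f}+(A-KF)^\top\mb f+2Fa-2Qr=0.
\end{gather*}
The agent applies $u^a=-S^{-1}B^\top(F\hat X^a+\frac12\mb f)$, where $\hat X^a$ is its Kalman--Bucy estimate. Under an attack $(\rho,\tau)$ the loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\ud X^c&=(AX^c-KF\hat X^a+b+\rho)\ud t+\sigma_V\ud V,&& X^c_0=X_0,\\
\ud Y^c&=(HX^c+h+\tau)\ud t+\sigma_W\ud W,&& Y^c_0=0,\\
\ud\hat X^a&=((A-KF)\hat X^a+b)\ud t+L\ud I^a,&&\hat X^a_0=x_0,\\
\ud I^a&=\Sigma_W^{-1/2}\big(\ud Y^c-(H\hat X^a+h)\ud t\big),&& I^a_0=0.
\end{aligned}
\end{equation}
In particular $\F^{I^a}=\F^{Y^c}$. The damage is measured by the agent's realized cost
\[
\mc D(\rho,\tau)=\E\int_0^T\big(|X^c-r|_Q^2+|F\hat X^a+\tfrac12\mb f|_K^2\big)\ud t .
\]

\subsection{Information structures}

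An attacker knows its own inputs and can subtract their effect from what it observes. This is the usual device in the separation principle \cite{GL}, and it applies to $\tau$ as well as to $\rho$. Define the input-free signals
\[
\ud X^0=AX^0\ud t+\sigma_V\ud V,\quad X^0_0=X_0-x_0,\qquad
\ud Y^0=\bar HX^0\ud t+\Sigma_W^{-1/2}\sigma_W\ud W,\quad Y^0_0=0.
\]
Then $\chi=X^c-X^0$ satisfies
\[
\dot\chi=A\chi-KF\hat X^a+b+\rho,\quad \chi_0=x_0,\qquad
\ud Y^c=(H\chi+h+\tau)\ud t+\Sigma_W^{1/2}\ud Y^0 .
\]
Given the past of $(\rho,\tau)$, the pasts of $Y^c$ and $Y^0$ therefore determine each other, and either determines $\chi$.

\begin{defn}\label{def:info}
A \emph{Gaussian information structure} is a filtration $\Hs_t=\sigma(\xi^0_0,\,N_s:s\le t)$, where $\xi_0^0\sim N(0,\Pi_0)$ and $N$ is an independent Brownian motion in $\R^n$, $n\ge m$, such that $\xi^0_t=\E(X^0_t|\Hs_t)$ satisfies
\[
\ud\xi^0=A\xi^0\ud t+\Gamma\ud N,\qquad \ud Y^0=\bar H\xi^0\ud t+\ud N^1 .
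\]
Here $\Gamma$ is deterministic and continuous, and $N^1$ consists of the first $m$ components of $N$. We write $\Gamma^1$ for the first $m$ columns of $\Gamma$.

A \emph{seed} is a uniform random variable independent of $(X_0,V,W)$ and $\Hs_T$. We let $\G_t$ be generated by $\Hs_t$ and the seed, and set $R^\G_t=\operatorname{cov}(X^0_t-\xi^0_t)$. The class $\A^\G$ consists of all $\G$-progressive $(\rho,\tau)$ with $\E\int_0^T(|\rho|^2+|\tau|^2)\ud t<\infty$.
\end{defn}

Kalman--Bucy filtering gives the first two of the following examples.
\begin{enumerate}
\item[(E1)] \emph{No side information.} Here $\Hs=\F^{Y^0}$, $\Gamma=L$, $\Pi_0=0$ and $R^\G=R$. We write $\A^{\rm rand}$ for the resulting class.
\item[(E2)] \emph{Extra sensors.} The attacker also sees $\ud Y^e=H^eX^c\ud t+\ud W^e$, with $H^e$ continuous and $W^e$ an independent Brownian motion. It subtracts $H^e\chi$. Then $R^\G$ is the Kalman--Bucy covariance for both sensors, $\Gamma=R^\G[\bar H^\top,(H^e)^\top]$ and $\Pi_0=0$.
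\item[(E3)] \emph{Full information.} Here $\Hs_t=\sigma(X_0,V_s,W_s:s\le t)$, and $N$ stacks an orthogonal transform of $W$ on top of $V$. Then $\Gamma=[0,\sigma_V]$, $\Pi_0=R_0$ and $R^\G=0$.
\end{enumerate}

Let $\A^{\rm pub}$ consist of the square-integrable attacks that are progressive for both $\F^{Y^c}$ and $\F^{Y^0}$. For these attacks the two filtrations coincide. This is condition (11) of \cite{ZH}, read with the customary requirement that the feedback loop have a strong solution. With the same reading, the class $\A^{\rm adap}$ of \cite{ZH} is the part of $\A^{\rm pub}$ in which $\tau$ is deterministic and continuous. In $\A^{\rm det}$ both $\rho$ and $\tau$ are deterministic and continuous. Thus
\[
\A^{\rm det}\subset\A^{\rm adap}\subset\A^{\rm pub}\subset\A^{\rm rand}\subset\A^\G .
\]

For an attack in $\A^\G$, the attacker's estimate of the state is $\xi_t=\E(X^c_t|\G_t)=\chi_t+\xi^0_t$. Define
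\begin{equation}\label{eq:v}
v=\bar H(\xi-\hat X^a)+\Sigma_W^{-1/2}\tau .
\end{equation}
Then
\begin{equation}\label{eq:red}
\ud\xi=(A\xi-KF\hat X^a+b+\rho)\ud t+\Gamma\ud N,\quad \xi_0=x_0+\xi_0^0,\qquad \ud I^a=v\ud t+\ud N^1 .
\end{equation}
Conversely, any square-integrable $\G$-progressive pair $(\rho,v)$ determines $I^a$, $\hat X^a$ and $\xi$, and then $\tau$ through \eqref{eq:v}. We may therefore use $(\rho,v)$ as the control. By orthogonality,
\begin{equation}\label{eq:Dsharp}
\mc D=\mc D^\sharp+\int_0^T\Tr(QR^\G)\ud t,\qquad
\mc D^\sharp:=\E\int_0^T\big(|\xi-r|_Q^2+|F\hat X^a+\tfrac12\mb f|_K^2\big)\ud t .
\end{equation}

\section{Stealthiness characterization and well-posedness}\label{sec:stealth}

\subsection{Likelihood-based stealthiness}

As in \cite[Definition~7]{ZH}, the stealthiness cost $\mc S(\rho,\tau)$ is the expected log-likelihood ratio of $I^a$ against Brownian motion. Equivalently, it is the relative entropy of the law of $I^a$ with respect to Wiener measure. The monitor may know the attack strategy, but it sees neither the seed nor the side information.

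\begin{prop}\label{prop:S}
For every $(\rho,\tau)\in\A^\G$,
\[
\mc S(\rho,\tau)=\frac12\,\E\int_0^T\big|\E(v_t|\F^{I^a}_t)\big|^2\ud t .
\]
\end{prop}

On $\A^{\rm pub}$ the conditioning has no effect and this is the formula of \cite{ZH}. In general, the part of $v$ that the monitor cannot predict costs nothing. The attacker's objective is
\begin{equation}\label{eq:J}
J_\lambda(\rho,\tau)=\mc S(\rho,\tau)-\lambda\mc D(\rho,\tau)+\frac12\,\E\int_0^T|\rho|_P^2\ud t,
\end{equation}
where $\lambda\ge0$ and $P\succ0$ is continuous. We write $\mc V^\bullet(\lambda)$ for the infimum of $J_\lambda$ over $\A^\bullet$.

\subsection{The critical weight}

Let
\[
\mc P=\begin{bmatrix}A&-KF\\0&A-KF\end{bmatrix},\quad
\mc B=\diag(P^{-1/2},L),\quad \mc R=\mc B\mc B^\top,\quad \mc Q=\diag(Q,FKF),
\]
and $\mb b=\Concat(b,b)$. Consider the system
\begin{equation}\label{eq:M}
\begin{aligned}
&\dot M+\mc P^\top M+M\mc P-M\mc RM-2\lambda\mc Q=0,\\
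&\dot{\mb g}+(\mc P-\mc RM)^\top\mb g+M\mb b+\lambda\Concat(2Qr,-FK\mb f)=0,\\
&\dot\gamma+\mb b^\top\mb g-\tfrac12|\mb g|_{\mc R}^2-\lambda\big(|r|_Q^2+\tfrac14|\mb f|_K^2\big)=0,
\end{aligned}
\end{equation}
with zero terminal values. The first two lines are system (25) of \cite{ZH} in block form. The $d\times d$ blocks of $M$ are denoted $M^{cc},M^{ca},M^{ac},M^{aa}$.

Define the Volterra operator $\mc K:L^2([0,T];\R^{d+m})\to L^2([0,T];\R^{2d})$ and the critical weight by
\[
\mc Ku=\mc Q^{1/2}z,\quad \dot z=\mc Pz+\mc Bu,\quad z_0=0,\qquad\qquad
\lambda^*=\frac1{2\|\mc K\|^2}\in(0,\infty].
\]

\begin{thm}\label{thm:threshold}
System \eqref{eq:M} has a solution on $[0,T]$ if and only if $\lambda<\lambda^*$. In that case
\begin{equation}\label{eq:Mbound}
-c\lambda(T-t)I\le M_t\le0,
\end{equation}
with $c$ uniform for $\lambda$ in compact subsets of $[0,\lambda^*)$. If $\lambda>\lambda^*$, then $\mc V^{\rm det}(\lambda)=-\infty$.
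\end{thm}

The equivalence is an instance of the finite-horizon bounded real lemma \cite{BB}. It replaces the sufficient horizon bound of \cite[Theorem~13]{ZH} by an exact criterion. For $\lambda<\lambda^*$ we use the notation
\begin{gather*}
\Concat\big(p^c_t(z),p^a_t(z)\big)=M_tz+\mb g_t,\qquad z_0=\Concat(x_0,x_0),\\
J_0=\tfrac12z_0^\top M_0z_0+\mb g_0^\top z_0+\gamma_0,\qquad
G=M^{ca}L,\qquad \tilde A=A-P^{-1}M^{cc}.
\end{gather*}

\section{Optimal design of fully adaptive stealthy attacks}\label{sec:pub}

On $\A^{\rm pub}$ the estimate $\xi$ is the attack-aware filter $\hat X^c_t=\E(X^c_t|\F^{Y^c}_t)$. Its innovation $N$ is the innovation of $Y^0$, which depends on neither $\rho$ nor $\tau$. Hence the two channels can be optimized together.

\begin{thm}\label{thm:pub}
Let $0\le\lambda<\lambda^*$. The unique minimizer of $J_\lambda$ over $\A^{\rm pub}$ is
\begin{equation}\label{eq:pubopt}
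\rho^*=-P^{-1}p^c(Z),\qquad \tau^*=-HR\,p^a(Z)-H(\hat X^c-\hat X^a),\qquad Z=\Concat(\hat X^c,\hat X^a),
\end{equation}
and
\begin{equation}\label{eq:Vpub}
\mc V^{\rm pub}=J_0+\int_0^T\Big[\tfrac12\Tr\big(L^\top(M^{cc}+M^{ca}+M^{ac}+M^{aa})L\big)-\lambda\Tr(QR)\Big]\ud t .
\end{equation}
If $\lambda>0$ and $H_TP_T^{-1}Q_TL_T\ne0$, then $\mc V^{\rm pub}<\mc V^{\rm adap}$.
\end{thm}

The optimal attack thus applies the gains of the deterministic problem to the two filters. No hierarchical optimization or measure-valued control is needed.

\section{Optimal design of privately informed stealthy attacks}\label{sec:priv}

We now fix a Gaussian information structure and a seed, and minimize \eqref{eq:J} over $\A^\G$. Throughout the section $0\le\lambda<\lambda^*$ unless stated otherwise.

\subsection{Solution strategy: control of the monitor's covariance}

\textbf{Step (a):} we split $\xi$ into the part that the monitor can estimate and a hidden part $\varepsilon$ with covariance $\Pi$. The estimated part is steered by the feedback of Section~\ref{sec:pub}. The attacker can enlarge $\Pi$ through the hidden part of $\rho$. It can also release hidden information through the free part of $v$, and so choose the gain $\kappa$ of the monitor's filter. This suggests the following deterministic object.

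\begin{defn}\label{def:plan}
For $\delta>0$, a \emph{$\delta$-plan} consists of a $C^1$ function $\Pi\succ0$ with initial value $\Pi_0+\delta I$, and continuous functions $U\in\R^{d\times d}$ and $\kappa\in\R^{d\times m}$, such that
\begin{equation}\label{eq:plan}
(\tilde A+U)\Pi+\Pi(\tilde A+U)^\top+\Gamma\Gamma^\top-\kappa\kappa^\top-\dot\Pi\ge0 .
\end{equation}
Its cost is
\[
\mc E(\Pi,U,\kappa)=\int_0^T\Big[\tfrac12\Tr(U^\top PU\Pi)+\tfrac12\Tr(G^\top\Pi G)+\Tr(G^\top\kappa)\Big]\ud t .
\]
\end{defn}

Each plan defines an attack. From the seed, generate independently a standard Gaussian vector $\zeta\in\R^d$ and a $d$-dimensional Brownian motion $N^+$. Let $\kappa^+$ be the semidefinite square root of the left side of \eqref{eq:plan}, and put
\[
\hat\kappa=[\kappa,\kappa^+],\quad \hat\Gamma=[\Gamma^1,0],\quad \hat L=[L,0],\quad \hat N=\Concat(N^1,N^+).
\]
Solve the linear equations
\begin{equation}\label{eq:gen}
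\begin{aligned}
\ud\hat\beta&=(\hat\kappa-\hat\Gamma)^\top\Pi^{-1}\varepsilon\ud t+\ud\hat N,&&\hat\beta_0=0,\\
\ud\varepsilon&=(\tilde A+U)\varepsilon\ud t+\Gamma\ud N-\hat\kappa\ud\hat\beta,&&\varepsilon_0=\xi^0_0+\sqrt\delta\,\zeta,\\
\ud Z&=\big(\mc PZ+\mb b-\mc R(MZ+\mb g)\big)\ud t+\Concat(\hat\kappa,\hat L)\ud\hat\beta,&&Z_0=z_0,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:attack}
\rho=-P^{-1}p^c(Z)+(U-P^{-1}M^{cc})\varepsilon,\qquad
v=-L^\top p^a(Z)+(\kappa-\Gamma^1)^\top\Pi^{-1}\varepsilon .
\end{equation}
With $\tau$ given by \eqref{eq:v}, this is an affine Gaussian attack in $\A^\G$.

\medskip
\noindent\textbf{Step (b):} we attach a matrix price $\Delta$ to the hidden covariance. Define
\begin{align}
\Ric(\Delta)&=\dot\Delta+\tilde A^\top\Delta+\Delta\tilde A+\Delta P^{-1}\Delta-GG^\top,\notag\\
\mathfrak D&=\big\{\Delta\in C^1([0,T];\R^{d\times d}):\ \Delta=\Delta^\top\ge0,\ \Ric(\Delta)\le0\big\},\notag\\
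\Phi(\Delta)&=\frac12\Tr(\Delta_0\Pi_0)+\frac12\int_0^T\Big[\Tr(\Gamma^\top\Delta\Gamma)+\Tr(G^\top\Delta^{-1}G)\Big]\ud t,\label{eq:Phi}
\end{align}
and the two numbers
\begin{align*}
\mc I^\G&=\inf_{\Delta\in\mathfrak D}\Phi(\Delta),\\
\mc C^\G&=J_0+\frac12\Tr(M_0^{cc}\Pi_0)+\int_0^T\Big[\tfrac12\Tr(\Gamma^\top M^{cc}\Gamma)+\tfrac12\Tr(L^\top M^{aa}L)-\lambda\Tr(QR^\G)\Big]\ud t .
\end{align*}

\begin{thm}\label{thm:main}
For every Gaussian information structure with a seed and every $0\le\lambda<\lambda^*$, we have $0\le\mc I^\G<\infty$ and
\begin{equation}\label{eq:main}
\inf_{(\rho,\tau)\in\A^\G}J_\lambda(\rho,\tau)=\mc C^\G-\mc I^\G .
\end{equation}
For each $\eta>0$, there are $\delta>0$ and a $\delta$-plan whose attack \eqref{eq:attack} is within $\eta$ of this infimum.

If $\lambda^*<\infty$, then $\mc V^\G(\lambda^*)=\lim_{\lambda\uparrow\lambda^*}\mc V^\G(\lambda)\in[-\infty,\infty)$, and $\mc V^\G(\lambda)=-\infty$ for $\lambda>\lambda^*$.
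\end{thm}

Information therefore affects the value but not the threshold. Even an attacker with full information has the same $\lambda^*$ as a deterministic one.

\begin{rem}[Certificates]
The problem defining $\mc I^\G$ is deterministic and convex. By a Schur complement, $\Ric(\Delta)\le0$ is the linear matrix inequality
\[
\begin{bmatrix}GG^\top-\dot\Delta-\tilde A^\top\Delta-\Delta\tilde A&\Delta\\ \Delta&P\end{bmatrix}\ge0 .
\]
Any $\Delta\in\mathfrak D$ gives the bound $\lambda\mc D\le\mc S+\frac12\E\int_0^T|\rho|_P^2\ud t+\Phi(\Delta)-\mc C^\G$ for all attacks in $\A^\G$. By \eqref{eq:main}, the constant in these bounds can be made arbitrarily close to the best possible one.
\end{rem}

\subsection{The value of a private seed}

Let $\Xi\ge0$ solve $\dot\Xi+A^\top\Xi+\Xi A+FKF=0$ with $\Xi_T=0$.

\begin{cor}\label{cor:seed}
Let $0\le\lambda<\lambda^*$.
\begin{enumerate}
\item[(i)] For every Gaussian information structure, $\mc I^\G\ge\int_0^T\|\Gamma^\top G\|_*\ud t$. Equality holds if some $\Delta\in\mathfrak D$ satisfies $\Delta_0\Pi_0=0$ and $\Delta\Gamma\Gamma^\top\Delta=GG^\top$.
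\item[(ii)] Without side information,
\begin{equation}\label{eq:gap}
\mc V^{\rm pub}-\mc V^{\rm rand}\ge\int_0^T\Big[\|L^\top M^{ca}L\|_*+\Tr(L^\top M^{ca}L)\Big]\ud t .
\end{equation}
The right side is positive if $\lambda>0$ and $B_T^\top Q_TL_T\neq0$.
\item[(iii)] As $\lambda\downarrow0$,
\begin{align*}
\mc V^{\rm pub}(\lambda)&=-\lambda\mc D(0,0)+O(\lambda^2),\\
\mc V^{\rm rand}(\lambda)&=-\lambda\mc D(0,0)-4\lambda\int_0^T\Tr(L^\top\Xi L)\ud t+O(\lambda^{3/2}).
\end{align*}
The integral is positive if $B_T^\top Q_TL_T\ne0$.
\end{enumerate}
\end{cor}

Not attacking gives $J_\lambda=-\lambda\mc D(0,0)$. If $B_T^\top Q_TL_T\ne0$, the gain available from a seed therefore exceeds that of every attack in \cite{ZH} by a factor of order at least $1/\lambda$ as $\lambda\downarrow0$. The seed carries no information about the plant. It helps because it allows the attacker to change the correlation between $I^a$ and the plant noise without changing the law of $I^a$.

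\section{Analytical examples}\label{sec:ex}

\subsection{Scalar systems}

\begin{prop}\label{prop:scalar}
Let $d=m=1$, $0<\lambda<\lambda^*$ and $\mu=M^{ca}$. Then $\mu\ge0$. If
\begin{equation}\label{eq:star}
KF(\mu+M^{cc})+\frac{\mu(\mu-M^{cc})}{P}+L^2\mu(M^{aa}-\mu)\le0\quad\text{on }[0,T],
\end{equation}
then
\[
\mc V^{\rm rand}=\mc V^{\rm pub}-2\int_0^TL^2\mu\ud t .
\]
If \eqref{eq:star} is strict on $[0,T)$ and $\int_0^TL^2\mu\ud t>0$, no attack in $\A^{\rm rand}$ attains this value. If $K>0$ and $Q>0$ on $[0,T]$, then for all small $\lambda>0$ condition \eqref{eq:star} holds, strictly on $[0,T)$.
\end{prop}

The proof shows that this value corresponds to the gain $\kappa=-L$ in place of $L$. This is the sign reversal of \cite{Guo17}, combined with the feedback of Section~\ref{sec:pub}. A square-integrable drift can approximate the reversal but cannot realize it.

\subsection{One-dimensional mean-reverting dynamics}

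The example of \cite[Section~6.1]{ZH} has
\[
A=-1,\quad B=H=P=S=1,\quad Q=10,\quad\sigma_V=0.6,\quad\sigma_W=0.4,\quad R_0=0,\quad T=0.5 .
\]

\begin{prop}\label{prop:ex}
For these parameters, the horizon bound of \cite[Theorem~13]{ZH} fails for every $\lambda>0$, whereas $0.62<\lambda^*<0.73$. For every $0<\lambda<\lambda^*$,
\[
\mc V^{\rm adap}>\mc V^{\rm pub}>\mc V^{\rm rand}>-\infty .
\]
\end{prop}

\section{Conclusions and future studies}\label{sec:concl}

Below the critical weight, we have found the value of the likelihood-based attack problem for every Gaussian information structure with a seed, and for fully adaptive attacks without one. Under mild nondegeneracy, a security assessment that omits private randomization underestimates the attacker at first order in $\lambda$.

Several questions remain. In general the value is given by a convex problem rather than in closed form, and at $\lambda=\lambda^*$ it is identified only as a limit. We have not treated non-Gaussian side information, or an agent that redesigns its controller or uses a private watermark.

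\appendix

\section{Proofs of Proposition~\ref{prop:S} and Theorem~\ref{thm:threshold} in Section~\ref{sec:stealth}}

We use the following known facts. Parts (i) and (ii) are from \cite{FKK}. For (iii), see \cite[Chapter~7]{LS} or \cite[Appendix~B]{ZH}.

\begin{lem}\label{lem:innov}
Let $N^1$ be a $\G$-Brownian motion and let $v$ be $\G$-progressive with $\E\int_0^T|v|^2\ud t<\infty$. Put $I=\int_0^\cdot v\ud t+N^1$ and $\theta_t=\E(v_t|\F^I_t)$. Then:
\begin{enumerate}
\item[(i)] $\beta=I-\int_0^\cdot\theta\ud t$ is an $\F^I$-Brownian motion;
\item[(ii)] every square-integrable $\F^I$-martingale is a constant plus the integral against $\beta$ of a square-integrable $\F^I$-progressive process;
\item[(iii)] the law of $I$ has a density with respect to Wiener measure, whose logarithm at $I$ is $\int_0^T\theta^\top\ud I-\frac12\int_0^T|\theta|^2\ud t$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
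Apply the lemma to \eqref{eq:red}. The log-likelihood ratio equals $\int_0^T\theta^\top\ud\beta+\frac12\int_0^T|\theta|^2\ud t$, and the first term has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Only the equation for $M$ is nonlinear. Suppose $M$ exists on $[t,T]$. For $\dot z=\mc Pz+\mc Bu$ with $z_t=x$, differentiating $z^\top Mz$ gives
\begin{equation}\label{eq:sq}
\int_t^T\big(\tfrac12|u|^2-\lambda|z|_{\mc Q}^2\big)\ud s=\tfrac12x^\top M_tx+\tfrac12\int_t^T|u+\mc B^\top Mz|^2\ud s .
\end{equation}
Thus $\frac12x^\top M_tx$ is the minimum of the left side over $u$. Taking $u=0$ shows $M_t\le0$.

Let $\lambda<\lambda^*$ and choose $\eta>0$ with $(1+\eta)\lambda\le\lambda^*$. Extend $u$ by zero on $[0,t)$. On $[t,T]$ we have $\mc Q^{1/2}z=\mc Ku+y$, where the free response satisfies $\|y\|_{L^2}^2\le c(T-t)|x|^2$. The left side of \eqref{eq:sq} is at least
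\[
\tfrac12\|u\|^2-\lambda(1+\eta)\|\mc Ku\|^2-\lambda(1+\eta^{-1})\|y\|^2\ge-c\lambda(T-t)|x|^2 .
\]
This proves \eqref{eq:Mbound} on the maximal interval of existence, so $M$ exists on $[0,T]$.

Conversely, suppose $M$ exists on $[0,T]$, and take $t=0$, $x=0$ in \eqref{eq:sq}. The right side vanishes only if $u=-\mc B^\top Mz$, which forces $z=0$ and $u=0$. Hence $\lambda\|\mc Ku\|^2<\frac12\|u\|^2$ for all $u\ne0$. The operator $\mc K$ is compact and attains its norm, so $\lambda<\lambda^*$.

Finally let $\lambda>\lambda^*$. Choose a continuous $u=\Concat(u^1,u^2)$ with $\frac12\|u\|^2<\lambda\|\mc Ku\|^2$, and let $z=\Concat(z^c,z^a)$ be its response from $z_0=0$. Consider the deterministic attack
\[
\rho=sP^{-1/2}u^1,\qquad\tau=s\big(\Sigma_W^{1/2}u^2-H(z^c-z^a)\big).
\]
Relative to no attack, it shifts $(X^c,\hat X^a)$ by $sz$ and shifts the Brownian motion $I^a$ by $s\int_0^\cdot u^2\ud t$. Hence $J_\lambda=s^2(\frac12\|u\|^2-\lambda\|\mc Ku\|^2)+O(s)$, which tends to $-\infty$ as $s\to\infty$.
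\end{proof}

\section{Proof of Theorem~\ref{thm:pub} in Section~\ref{sec:pub}}

We first prove an identity for general attacks that is also used in Appendix~\ref{app:main}. Let $\lambda<\lambda^*$ and fix an attack in $\A^\G$.

A \emph{splitting} of the attack is a filtration $\Y$ with $\F^{I^a}_t\subset\Y_t\subset\G_t$, together with a $\Y$-Brownian motion $\hat\beta=\Concat(\beta,\beta^+)$, that has the following property. The projections
\[
\bar\xi_t=\E(\xi_t|\Y_t),\qquad\bar\rho_t=\E(\rho_t|\Y_t),\qquad\theta_t=\E(v_t|\Y_t)
\]
satisfy
\begin{equation}\label{eq:split}
\ud I^a=\theta\ud t+\ud\beta,\qquad
\ud\bar\xi=(A\bar\xi-KF\hat X^a+b+\bar\rho)\ud t+\hat\kappa\ud\hat\beta,\quad\bar\xi_0=x_0,
\end{equation}
for some square-integrable $\Y$-progressive $\hat\kappa=[\kappa,\kappa^+]$. Here $\beta\in\R^m$, and $\beta^+$ and $\kappa^+$ may be absent.

Every attack has a \emph{natural splitting}, with $\Y=\F^{I^a}$ and no $\beta^+$. Indeed, $\bar\xi$ minus the integral of the projected drift of $\xi$ is a square-integrable $\F^{I^a}$-martingale, and Lemma~\ref{lem:innov}(i),(ii) apply.

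For a splitting, put
\[
Z=\Concat(\bar\xi,\hat X^a),\qquad\varepsilon=\xi-\bar\xi,\qquad\Pi=\E\,\varepsilon\varepsilon^\top,\qquad w=\rho-\bar\rho+P^{-1}M^{cc}\varepsilon,
\]
and
\begin{align*}
\mc N&=\frac12\,\E\int_0^T\Big(|\bar\rho+P^{-1}p^c(Z)|_P^2+|\theta+L^\top p^a(Z)|^2\Big)\ud t,\\
\mc E&=\E\int_0^T\Big(\tfrac12|w|_P^2+\tfrac12|G^\top\varepsilon|^2+\Tr(G^\top\kappa)\Big)\ud t .
\end{align*}

\begin{lem}\label{lem:id}
For every splitting, $\Pi$ is absolutely continuous, starts at $\Pi_0$, and satisfies
\begin{equation}\label{eq:Pi}
\dot\Pi=\tilde A\Pi+\Pi\tilde A^\top+\E(w\varepsilon^\top+\varepsilon w^\top)+\Gamma\Gamma^\top-\E\,\hat\kappa\hat\kappa^\top .
\end{equation}
Moreover $J_\lambda\le\mc C^\G+\mc N+\mc E$, with equality for the natural splitting.
\end{lem}

\begin{proof}
The processes $\xi$ and $Z$ have square-integrable suprema, and all integrands are square-integrable. By the Burkholder--Davis--Gundy inequality, the stochastic integrals below have mean zero.

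Let $\tilde\rho=\rho-\bar\rho$. Both $\varepsilon_t$ and $\tilde\rho_t$ are orthogonal to $L^2(\Y_t)$. In particular $\Pi=\E\xi\xi^\top-\E\bar\xi\bar\xi^\top$. Apply It\^o's formula to these two terms, using \eqref{eq:red} and \eqref{eq:split}. This gives
\begin{equation}\label{eq:Pi2}
\dot\Pi=A\Pi+\Pi A^\top+\E(\tilde\rho\varepsilon^\top+\varepsilon\tilde\rho^\top)+\Gamma\Gamma^\top-\E\,\hat\kappa\hat\kappa^\top,
\end{equation}
which is \eqref{eq:Pi}.

By Proposition~\ref{prop:S} and Jensen's inequality, $\mc S\le\frac12\E\int_0^T|\theta|^2\ud t$, with equality for the natural splitting. By \eqref{eq:Dsharp} and orthogonality,
\[
J_\lambda\le J^{(1)}+J^{(2)}-\lambda\int_0^T\Tr(QR^\G)\ud t,
\]
again with equality for the natural splitting, where
\begin{align*}
J^{(1)}&=\E\int_0^T\Big(\tfrac12|\theta|^2+\tfrac12|\bar\rho|_P^2-\lambda|\bar\xi-r|_Q^2-\lambda|F\hat X^a+\tfrac12\mb f|_K^2\Big)\ud t,\\
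J^{(2)}&=\E\int_0^T\Big(\tfrac12|\tilde\rho|_P^2-\lambda|\varepsilon|_Q^2\Big)\ud t .
\end{align*}

The process $Z$ satisfies
\[
\ud Z=\big(\mc PZ+\mb b+\Concat(\bar\rho,L\theta)\big)\ud t+\Concat(\hat\kappa,[L,0])\ud\hat\beta .
\]
Apply It\^o's formula to $\frac12Z^\top MZ+\mb g^\top Z+\gamma$, use \eqref{eq:M}, and complete the squares:
\[
J^{(1)}=J_0+\mc N+\E\int_0^T\Big[\tfrac12\Tr(\hat\kappa^\top M^{cc}\hat\kappa)+\Tr(G^\top\kappa)+\tfrac12\Tr(L^\top M^{aa}L)\Big]\ud t .
\]
The upper left block of \eqref{eq:M} reads
\[
\dot M^{cc}+A^\top M^{cc}+M^{cc}A=M^{cc}P^{-1}M^{cc}+GG^\top+2\lambda Q .
\]
Integrating the derivative of $\frac12\Tr(M^{cc}\Pi)$ with \eqref{eq:Pi2} therefore gives
\[
J^{(2)}=\tfrac12\Tr(M^{cc}_0\Pi_0)+\frac12\,\E\int_0^T\Big[|w|_P^2+|G^\top\varepsilon|^2+\Tr(\Gamma^\top M^{cc}\Gamma)-\Tr(\hat\kappa^\top M^{cc}\hat\kappa)\Big]\ud t .
\]
In the sum $J^{(1)}+J^{(2)}$ the terms quadratic in $\hat\kappa$ cancel, and the claim follows.
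\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pub}]
\textbf{Step 1. Optimality.}
Use structure (E1). For an attack in $\A^{\rm pub}$ we have $\F^{I^a}=\Hs$. Its natural splitting has $\varepsilon=w=0$, $\bar\rho=\rho$, $\theta=v$, $\beta=N$ and $\kappa=L$. Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:pubid}
J_\lambda=\mc C^{\rm rand}+\int_0^T\Tr(G^\top L)\ud t+\mc N .
\end{equation}
The first two terms add up to the right side of \eqref{eq:Vpub}. The term $\mc N$ vanishes exactly when $\rho=-P^{-1}p^c(Z)$ and $v=-L^\top p^a(Z)$. By \eqref{eq:v}, this is \eqref{eq:pubopt}.

Under this feedback, $Z$ is the unique solution $Z^*$ of a linear equation driven by $N$, so it is $\F^{Y^0}$-adapted. Substituting $\ud N=\ud I^a+L^\top p^a(Z)\ud t$ gives a linear equation driven by $I^a$, so $Z^*$ is also $\F^{Y^c}$-adapted. Thus \eqref{eq:pubopt} belongs to $\A^{\rm pub}$ and is the unique minimizer.

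\medskip
\noindent\textbf{Step 2. The optimal $\tau^*$ is random.}
Assume $\lambda>0$ and $H_TP_T^{-1}Q_TL_T\ne0$. Let $\Psi$ be the transition matrix of $\mc P-\mc RM$. For $t\ge s$ put
\[
\Concat(x^c_{t,s},x^a_{t,s})=\Psi(t,s)\Concat(L_s,L_s),\qquad e_{t,s}=x^c_{t,s}-x^a_{t,s}.
\]
Since $M_T=0$ and $\mb g_T=0$, we have $\tau^*_T-\E\tau^*_T=-H_T\int_0^Te_{T,s}\ud N_s$. Also $e_{s,s}=0$ and
\[
\partial_te=Ae-P^{-1}(M^{cc}x^c+M^{ca}x^a)+LL^\top(M^{ac}x^c+M^{aa}x^a).
\]
As $F_T=0$, equation \eqref{eq:M} gives
\begin{equation}\label{eq:MT}
M_t=-2\lambda(T-t)\diag(Q_T,0)+o(T-t).
\end{equation}
Hence $e_{T,s}=\lambda(T-s)^2P_T^{-1}Q_TL_T+o((T-s)^2)$ as $s\uparrow T$, and $\tau^*_T$ is not deterministic. By continuity in mean square,
\[
\omega:=\int_0^T\E|\tau^*_t-\E\tau^*_t|^2\ud t>0 .
\]

\noindent\textbf{Step 3. The strict gap.}
For any attack in $\A^{\rm pub}$, the difference $Z-Z^*$ starts at zero and solves a linear ordinary differential equation forced by the two residuals in $\mc N$. By Gronwall's inequality and \eqref{eq:v}, $\E\int_0^T|\tau-\tau^*|^2\ud t\le c\,\mc N$. If $\tau$ is deterministic, the left side is at least $\omega$. So $\mc V^{\rm adap}\ge\mc V^{\rm pub}+\omega/c$.
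\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:seed} in Section~\ref{sec:priv}}\label{app:main}

Theorem~\ref{thm:main} rests on three lemmas: a lower bound for all attacks, the realization of plans, and the absence of a duality gap. In all three, $\lambda<\lambda^*$. We fix
\[
\Delta^\flat_t=e^{-kt}I,\qquad k=1+\sup_t\big(2\|\tilde A_t\|+\|P_t^{-1}\|\big).
\]
Then $\Ric(\Delta^\flat)\le-e^{-kT}I$, so $\Delta^\flat\in\mathfrak D$ and $0\le\mc I^\G<\infty$.

\begin{lem}\label{lem:lower}
Let $\Delta\in\mathfrak D$ with $\Phi(\Delta)<\infty$. For every attack in $\A^\G$, with its natural splitting,
\begin{multline}\label{eq:slack}
J_\lambda-\mc C^\G+\Phi(\Delta)=\mc N+\frac12\Tr(\Delta_T\Pi_T)
+\frac12\,\E\int_0^T\Big\{|w-P^{-1}\Delta\varepsilon|_P^2-\varepsilon^\top\Ric(\Delta)\varepsilon\\
+\big[\Tr(G^\top\Delta^{-1}G)+2\Tr(G^\top\kappa)+\Tr(\kappa^\top\Delta\kappa)\big]\Big\}\ud t .
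\end{multline}
In particular, $\mc V^\G\ge\mc C^\G-\mc I^\G$.
\end{lem}

\begin{proof}
By \eqref{eq:Pi} and the definition of $\Ric$,
\[
\frac{\ud}{\ud t}\Tr(\Delta\Pi)=\E\Big[\varepsilon^\top\Ric(\Delta)\varepsilon+|G^\top\varepsilon|^2-|P^{-1}\Delta\varepsilon|_P^2+2\varepsilon^\top\Delta w-\Tr(\kappa^\top\Delta\kappa)\Big]+\Tr(\Gamma^\top\Delta\Gamma).
\]
Integrate and combine with $J_\lambda=\mc C^\G+\mc N+\mc E$ to obtain \eqref{eq:slack}. The square bracket in \eqref{eq:slack} is a squared Frobenius norm when $\Delta$ is replaced by $\Delta+\eta I$, so it is nonnegative in the limit $\eta\downarrow0$. The other terms on the right are also nonnegative.
\end{proof}

For $\delta>0$, let $\xi^\delta$ solve the equation for $\xi$ in \eqref{eq:red}, with the same $\rho$ and $\hat X^a$, from the initial value $\xi_0+\sqrt\delta\zeta$. Let $\mc D^{\sharp,\delta}$ be $\mc D^\sharp$ with $\xi^\delta$ in place of $\xi$, and put
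\[
J^\delta_\lambda=J_\lambda-\lambda(\mc D^{\sharp,\delta}-\mc D^\sharp).
\]
The difference $\xi^\delta-\xi$ solves $\dot x=Ax$ from $\sqrt\delta\zeta$. By Minkowski's inequality there is a constant $c_1$, independent of the attack, such that
\begin{equation}\label{eq:mink}
\sqrt{\mc D^{\sharp,\delta}}\le\sqrt{\mc D^\sharp}+c_1\sqrt\delta .
\end{equation}

\begin{lem}\label{lem:real}
The attack \eqref{eq:attack} of a $\delta$-plan satisfies $J_\lambda^\delta\le\mc C^\G+\mc E(\Pi,U,\kappa)$.
\end{lem}

\begin{proof}
Put $\Theta=(\hat\kappa-\hat\Gamma)^\top\Pi^{-1}$ and $D=\tilde A+U-\hat\kappa\Theta$. Then
\[
\ud\varepsilon=D\varepsilon\ud t+\Gamma\ud N-\hat\kappa\ud\hat N,\qquad\ud\hat\beta=\Theta\varepsilon\ud t+\ud\hat N .
\]
The pair $(\varepsilon,\hat\beta)$ is centered Gaussian. The covariance $\Sigma$ of $\varepsilon$ solves
\[
\dot\Sigma=D\Sigma+\Sigma D^\top+\Gamma\Gamma^\top+\hat\kappa\hat\kappa^\top-\hat\Gamma\hat\kappa^\top-\hat\kappa\hat\Gamma^\top,\qquad\Sigma_0=\Pi_0+\delta I .
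\]
We have $\hat\kappa\Theta\Pi=\hat\kappa\hat\kappa^\top-\hat\kappa\hat\Gamma^\top$. So with $\Sigma=\Pi$ the right side equals
\[
(\tilde A+U)\Pi+\Pi(\tilde A+U)^\top+\Gamma\Gamma^\top-\hat\kappa\hat\kappa^\top,
\]
which is $\dot\Pi$ by the choice of $\kappa^+$. By uniqueness, $\Sigma=\Pi$.

The cross covariance $C_t=\E\,\varepsilon_t\hat\beta_t^\top$ starts at zero and solves
\[
\dot C=DC+\Pi\Theta^\top+\hat\Gamma-\hat\kappa=DC,
\]
so $C\equiv0$. For fixed $s$, the function $t\mapsto\E\,\varepsilon_t\hat\beta_s^\top$ solves the same homogeneous equation on $[s,T]$, so it also vanishes. By Gaussianity, $\varepsilon_t$ is independent of $\Y_t:=\F^{\hat\beta}_t$. It follows that $\hat\beta$ is a $\Y$-martingale. By L\'evy's theorem it is a $\Y$-Brownian motion.

Let $\beta$ be the first $m$ components of $\hat\beta$. The process $Z=\Concat(Z^c,Z^a)$ of \eqref{eq:gen} is $\Y$-adapted. By \eqref{eq:attack},
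\[
\ud I^a=v\ud t+\ud N^1=-L^\top p^a(Z)\ud t+\ud\beta .
\]
Hence $\F^{I^a}_t\subset\Y_t$, and $Z^a$ solves the equation of $\hat X^a$. Adding the equations for $Z^c$ and $\varepsilon$ shows that $Z^c+\varepsilon$ solves the equation of $\xi^\delta$. Therefore $Z^a=\hat X^a$ and $\xi^\delta=Z^c+\varepsilon$.

Consequently $(\Y,\hat\beta)$ is a splitting for $\xi^\delta$, with
\[
\bar\xi=Z^c,\qquad\bar\rho=-P^{-1}p^c(Z),\qquad\theta=-L^\top p^a(Z),\qquad w=U\varepsilon .
\]
For this splitting $\mc N=0$ and $\mc E=\mc E(\Pi,U,\kappa)$. The proof of Lemma~\ref{lem:id} uses only \eqref{eq:red}, \eqref{eq:Dsharp} and \eqref{eq:split}. It therefore applies to $\xi^\delta$ and $J^\delta_\lambda$, with $\Pi_0+\delta I$ in place of $\Pi_0$. This replacement adds $\frac\delta2\Tr M^{cc}_0\le0$ to $\mc C^\G$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:dual}
For every $\delta>0$, the infimum $\pi$ of $\mc E$ over $\delta$-plans satisfies $\pi\le-\mc I^\G$.
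\end{lem}

\begin{proof}
We may assume $\pi>-\infty$. Write $\Pi^\delta_0=\Pi_0+\delta I\succ0$. Let $\Phi^\delta\ge\Phi$ be the functional \eqref{eq:Phi} with $\Pi_0^\delta$ in place of $\Pi_0$.

\medskip
\noindent\textbf{Step 1. Introduce a multiplier.}
We use the Lagrange multiplier theorem \cite[Section~8.3, Theorem~1]{Lue}. Suppose a convex functional $f$ has a finite infimum over a convex set subject to $g\le0$, where $g$ is convex with values in an ordered normed space. Suppose also that $-g$ lies in the interior of the positive cone at some point. Then, for some positive continuous linear functional $z^*$, this infimum equals the infimum of $f+z^*(g)$ over the whole convex set.

In the variables $(\Pi,Y,\kappa)$ with $Y=U\Pi$, the cost $\mc E$ is convex, because $\Tr(U^\top PU\Pi)=\Tr(PY\Pi^{-1}Y^\top)$. The constraint
\[
g=\dot\Pi-\tilde A\Pi-\Pi\tilde A^\top-Y-Y^\top-\Gamma\Gamma^\top+\kappa\kappa^\top\le0
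\]
is convex, with values in the continuous symmetric matrix functions. It is strict when $Y=0$, $\kappa=0$ and $\dot\Pi=\tilde A\Pi+\Pi\tilde A^\top-\Pi$. By the Riesz representation theorem, there is a finite semidefinite-matrix-valued measure $\mathfrak m$ on $[0,T]$ such that
\begin{equation}\label{eq:lag}
2\pi\le\ell_U(\Pi)+2\int_0^T\Tr(G^\top\kappa)\ud t+\int\Tr\big[(\kappa\kappa^\top-\Gamma\Gamma^\top)\,\mathfrak m(\mathrm dt)\big],
\end{equation}
where
\[
\ell_U(\Pi)=\int_0^T\Tr\big[(U^\top PU+GG^\top)\Pi\big]\ud t+\int\Tr\Big[\big(\dot\Pi-(\tilde A+U)\Pi-\Pi(\tilde A+U)^\top\big)\mathfrak m(\mathrm dt)\Big].
\]
Inequality \eqref{eq:lag} holds for all continuous $U,\kappa$ and all $C^1$ functions $\Pi\succ0$ starting at $\Pi_0^\delta$. Since $\ell_U$ is linear, it extends to $\Pi\ge0$ by taking convex combinations with the constant $\Pi_0^\delta$. Replacing $\Pi$ by $\Pi+s\Psi$ and letting $s\to\infty$ gives
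\begin{equation}\label{eq:cone}
\ell_U(\Psi)\ge0\qquad\text{for all $C^1$ functions $\Psi\ge0$ with $\Psi_0=0$.}
\end{equation}

\noindent\textbf{Step 2. The multiplier has a bounded density.}
Extend $\mathfrak m$ and $G$ by zero to $(T,\infty)$, and extend $\tilde A$ and $P$ by their values at $T$. The extended $G$ is continuous because $G_T=0$.

In \eqref{eq:cone}, take $U=0$ and $\Psi=\psi xx^\top$ with $0\le\psi\in C_c^\infty((0,\infty))$. This shows that the distribution
\[
GG^\top-\dot{\mathfrak m}-\tilde A^\top\mathfrak m-\mathfrak m\tilde A
\]
is semidefinite on $(0,\infty)$. It is therefore a Radon measure, and so is $\dot{\mathfrak m}$. Hence $\mathfrak m=\Delta\ud t$ on $(0,\infty)$, where $\Delta\ge0$ is right-continuous, locally of bounded variation, and zero on $[T,\infty)$. Moreover,
\begin{equation}\label{eq:mono}
t\longmapsto\Delta_t-\int_0^t(GG^\top-\tilde A^\top\Delta-\Delta\tilde A)\ud s\quad\text{is nonincreasing on }(0,\infty).
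\end{equation}
The integral is finite because $\mathfrak m$ is a finite measure.

To treat $t=0$, let $\varphi_h(t)=(1-t/h)_+^2$. In \eqref{eq:lag} take $\Pi=\varphi_h\Pi_0^\delta$, $U=0$ and $\kappa=0$. Since $\dot\varphi_h\le0$ everywhere and $\dot\varphi_h\le-1/h$ on $[0,h/2]$, we obtain
\[
\Tr\big(\Pi_0^\delta\,\mathfrak m([0,h/2])\big)\le ch .
\]
As $\Pi^\delta_0\succ0$, the measure $\mathfrak m$ has no atom at $0$, and $\liminf_{t\downarrow0}\Tr\Delta_t<\infty$. By \eqref{eq:mono}, the limit $\Delta_0:=\Delta_{0+}$ exists and $\Delta$ is bounded.

\medskip
\noindent\textbf{Step 3. The density is a weak subsolution with $\Phi^\delta(\Delta)\le-\pi$.}
Since $\Delta$ is bounded, \eqref{eq:lag} and \eqref{eq:cone} extend to bounded measurable $U$ and $\kappa$ by dominated convergence. Taking $U=P^{-1}\Delta$ in \eqref{eq:cone} gives the inequality of measures
\begin{equation}\label{eq:weak}
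\ud\Delta\le\big(GG^\top-\tilde A^\top\Delta-\Delta\tilde A-\Delta P^{-1}\Delta\big)\ud t\qquad\text{on }(0,\infty).
\end{equation}
Next take $U=0$, $\Pi=\varphi_h\Pi_0^\delta$ and $\kappa=-(\Delta+\eta I)^{-1}G$ in \eqref{eq:lag}. As $h\downarrow0$ we have $\ell_0(\varphi_h\Pi_0^\delta)\to-\Tr(\Delta_0\Pi_0^\delta)$. Also
\[
2\Tr(G^\top\kappa)+\Tr(\kappa^\top\Delta\kappa)\le-\Tr\big(G^\top(\Delta+\eta I)^{-1}G\big).
\]
Letting $h\downarrow0$ and then $\eta\downarrow0$, monotone convergence gives $\pi\le-\Phi^\delta(\Delta)$.

\medskip
\noindent\textbf{Step 4. Smooth the density.}
Let $\psi_h$ be a smooth probability density supported in $(0,h)$, and set $\Delta^h_t=\int\psi_h(s)\Delta_{t+s}\ud s$. These functions are smooth, semidefinite and uniformly bounded. By right-continuity they converge to $\Delta$ at every point of $[0,T]$.

Integrate \eqref{eq:weak} against $\psi_h(\cdot-t)$. The functions $G$, $\tilde A$ and $P^{-1}$ are uniformly continuous, and $\Delta\mapsto\Delta P_t^{-1}\Delta$ is matrix convex. By Jensen's inequality, $\Ric(\Delta^h)\le o(1)I$ uniformly on $[0,T]$ as $h\downarrow0$.

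Fix $\eta\in(0,1)$. By convexity of $\Ric$, the function $(1-\eta)\Delta^h+\eta\Delta^\flat$ belongs to $\mathfrak D$ for small $h$. It is bounded below by $\eta e^{-kT}I$. Dominated convergence and convexity of $\Phi$ now give
\[
\mc I^\G\le\Phi\big((1-\eta)\Delta+\eta\Delta^\flat\big)\le(1-\eta)\Phi(\Delta)+\eta\Phi(\Delta^\flat).
\]
Letting $\eta\downarrow0$ yields $\mc I^\G\le\Phi(\Delta)\le\Phi^\delta(\Delta)\le-\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda<\lambda^*$. Lemma~\ref{lem:lower} gives the lower bound in \eqref{eq:main}. By Lemmas~\ref{lem:real} and~\ref{lem:dual}, for each $\delta\in(0,1)$ there is a $\delta$-plan whose attack satisfies $J^\delta_\lambda\le\mc C^\G-\mc I^\G+\delta$. By \eqref{eq:mink}, this attack satisfies
\begin{equation}\label{eq:up}
J_\lambda\le\mc C^\G-\mc I^\G+\delta+\lambda\big(2c_1\sqrt{\delta\,\mc D^\sharp}+c_1^2\delta\big).
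\end{equation}
Fix $\lambda'\in(\lambda,\lambda^*)$. Lemma~\ref{lem:lower} at $\lambda'$ shows that $\mc V^\G(\lambda')$ is finite, and
\[
J_\lambda=J_{\lambda'}+(\lambda'-\lambda)\mc D\ge\mc V^\G(\lambda')+(\lambda'-\lambda)\mc D^\sharp .
\]
Together with \eqref{eq:up}, this bounds $\mc D^\sharp$ uniformly in $\delta$. The right side of \eqref{eq:up} thus tends to $\mc C^\G-\mc I^\G$ as $\delta\downarrow0$. This proves \eqref{eq:main} and the approximation statement.

For each attack, $J_\lambda$ is continuous and nonincreasing in $\lambda$. Exchanging two infima gives $\mc V^\G(\lambda^*)=\inf_{\lambda<\lambda^*}\mc V^\G(\lambda)$, which is the stated limit. For $\lambda>\lambda^*$, use Theorem~\ref{thm:threshold} and $\A^{\rm det}\subset\A^\G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
(i) For $\Delta\succ0$, write $\Gamma^\top G=(\Delta^{1/2}\Gamma)^\top(\Delta^{-1/2}G)$. The nuclear norm of a product is at most the product of the Frobenius norms, so
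\[
2\|\Gamma^\top G\|_*\le\Tr(\Gamma^\top\Delta\Gamma)+\Tr(G^\top\Delta^{-1}G).
\]
This extends to $\Delta\ge0$ by a limit. If $GG^\top=\Delta\Gamma\Gamma^\top\Delta$, then $\Tr(G^\top\Delta^{-1}G)=\Tr(\Gamma^\top\Delta\Gamma)$. In that case $\Gamma^\top GG^\top\Gamma=(\Gamma^\top\Delta\Gamma)^2$, so $\|\Gamma^\top G\|_*$ has the same value.

(ii) By \eqref{eq:pubid} and \eqref{eq:main},
\begin{equation}\label{eq:exactgap}
\mc V^{\rm pub}-\mc V^{\rm rand}=\mc I^{\rm rand}+\int_0^T\Tr(L^\top M^{ca}L)\ud t,
\end{equation}
and \eqref{eq:gap} follows from (i). Its integrand is continuous and nonnegative. The upper right block of \eqref{eq:M} is
\begin{equation}\label{eq:Mca}
\dot M^{ca}+\tilde A^\top M^{ca}+M^{ca}(A-KF-LL^\top M^{aa})=M^{cc}KF .
\end{equation}
Using \eqref{eq:MT} and $F_t=(T-t)Q_T+o(T-t)$, we find
\[
M^{ca}_t=\tfrac23\lambda(T-t)^3Q_TK_TQ_T+o((T-t)^3).
\]
If $\lambda>0$ and $B_T^\top Q_TL_T\neq0$, then $\Tr(L^\top M^{ca}L)>0$ on an interval ending at $T$.

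(iii) The zero attack has $\rho=0$ and $v=0$. By \eqref{eq:Mbound} and \eqref{eq:M}, both $M$ and $\mb g$ are $O(\lambda)$, so this attack has $\mc N=O(\lambda^2)$. The first expansion follows from \eqref{eq:pubid}.

A direct computation shows that
\[
\mc W=\begin{bmatrix}F+\Xi&-\Xi\\-\Xi&\Xi\end{bmatrix}
\quad\text{solves}\quad\dot{\mc W}+\mc P^\top\mc W+\mc W\mc P+\mc Q=0,\qquad\mc W_T=0 .
\]
So $M+2\lambda\mc W$ solves a linear equation with forcing $M\mc RM$ and zero terminal value. By \eqref{eq:Mbound},
\begin{equation}\label{eq:first}
M_t=-2\lambda\mc W_t+O\big(\lambda^2(T-t)^3\big).
\end{equation}
In particular $M^{ca}=2\lambda\Xi+O(\lambda^2)$. Then \eqref{eq:gap} gives
\[
\mc V^{\rm pub}-\mc V^{\rm rand}\ge4\lambda\int_0^T\Tr(L^\top\Xi L)\ud t-O(\lambda^2).
\]
For the reverse bound, let $E\succ0$ solve $\dot E+A^\top E+EA=-I$ with $E_T=I$, and take $\Delta=2\lambda\Xi+\lambda^{3/2}E$. Since $\tilde A=A+O(\lambda)$, we have $\Ric(\Delta)\le-\lambda^{3/2}I+O(\lambda^2)$. Thus $\Delta\in\mathfrak D$ for small $\lambda$. Also $G=\Delta L+O(\lambda^{3/2})$ and $\Delta^{-1}=O(\lambda^{-3/2})$, so
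\[
\Tr(G^\top\Delta^{-1}G)=\Tr(L^\top\Delta L)+O(\lambda^{3/2}).
\]
Hence $\mc I^{\rm rand}\le2\lambda\int_0^T\Tr(L^\top\Xi L)\ud t+O(\lambda^{3/2})$, and \eqref{eq:exactgap} completes the second expansion.

The last assertion follows from $\Xi_t=\frac13(T-t)^3Q_TK_TQ_T+o((T-t)^3)$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:scalar} and~\ref{prop:ex} in Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
The scalar linear equation \eqref{eq:Mca} has right side $M^{cc}KF\le0$ and zero terminal value, so $\mu\ge0$. By the same equation and $G=\mu L$, the left side of \eqref{eq:star} equals $\Ric(\mu)$. Under \eqref{eq:star}, Corollary~\ref{cor:seed}(i) therefore applies with $\Delta=\mu$. It gives $\mc I^{\rm rand}=\Phi(\mu)=\int_0^TL^2\mu\ud t$, and \eqref{eq:exactgap} gives the value.

Suppose that \eqref{eq:star} is strict on $[0,T)$ and that some attack attains the value. Then every term on the right of \eqref{eq:slack} vanishes for $\Delta=\mu$. The term containing $\Ric(\mu)$ forces $\varepsilon\equiv0$, since $\varepsilon$ is continuous. The square bracket equals $\mu(\kappa+L)^2$, so this quantity vanishes almost everywhere. On the other hand, $\ud\beta=(v-\theta)\ud t+\ud N$. The $\G$-martingale part of $\varepsilon$ is thus $\int(L-\kappa)\ud N$, and $\varepsilon\equiv0$ gives $\kappa=L$ almost everywhere. Hence $\mu L^2=0$ almost everywhere, which is impossible when $\int_0^TL^2\mu\ud t>0$.

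Finally let $K,Q>0$. Then $F_t/(T-t)$ is bounded above and away from zero on $[0,T)$. By \eqref{eq:first},
\[
KF(\mu+M^{cc})=-2\lambda KF^2+O(\lambda^2(T-t)^4).
\]
By \eqref{eq:Mbound}, the other two terms of \eqref{eq:star} are $O(\lambda^2(T-t)^2)$. For small $\lambda>0$ the sum is negative on $[0,T)$, and it is zero at $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The Riccati equation for $F$ gives
\[
F_0=\frac{10\tanh(\sqrt{11}/2)}{\sqrt{11}+\tanh(\sqrt{11}/2)}>2 .
\]
The constant $b_{\mc P}=\|A\|\vee\|A-KF\|+\|KF\|$ of \cite[Theorem~13]{ZH}, formed with supremum norms, therefore exceeds $5$. The bound in that theorem implies $T<\frac\pi2\big(b_{\mc P}(1+b_{\mc P})\big)^{-1/2}<0.29$, which is false.

Write $\mc Ku=\mc K_1u^1+\mc K_2u^2$. Then $\|\mc K_1\|^2\le\|\mc K\|^2\le\|\mc K_1\|^2+\|\mc K_2\|^2$.

For $u^2=0$ we have $z^a=0$ and $\dot z^c=-z^c+u^1$. So $10/\|\mc K_1\|^2$ is the minimum of
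\[
\frac{\int_0^T(\dot z^2+z^2)\ud t+z_T^2}{\int_0^Tz^2\ud t}\qquad\text{over }z\text{ with }z_0=0 .
\]
This minimum is $1+\omega^2$, where $\omega\in(3.67,3.68)$ is the least positive root of $\tan(\omega/2)=-\omega$. Hence $0.687<\|\mc K_1\|^2<0.692$.

Comparison with the stationary solutions of the two Riccati equations gives $0\le F\le2.317$ and $0\le L\le0.3213$. The integration operator on $L^2[0,T]$ has norm $2T/\pi=1/\pi$, and both scalar transition kernels lie in $(0,1]$. For $u^1=0$ this gives $\|z^a\|\le0.3213\|u^2\|/\pi$ and $\|z^c\|\le\|Fz^a\|/\pi$. Therefore
\[
\|\mc K_2\|^2\le\Big(1+\frac{10}{\pi^2}\Big)\Big(\frac{2.317\times0.3213}{\pi}\Big)^2<0.114 .
\]
So $0.687<\|\mc K\|^2<0.806$, and $0.62<\lambda^*<0.73$.

Since $R_T>0$, both nondegeneracy conditions hold. The chain of inequalities follows from Theorem~\ref{thm:pub}, Corollary~\ref{cor:seed}(ii) and Theorem~\ref{thm:main}.
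\end{proof}

\end{document}
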